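# When Does a Nonlinear Spatial Autoregression Determine a Random Field?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparametric spatial regression for the mean or the mode is developed for stationary mixing random fields, and its nonlinear examples are often specified by simultaneous autoregressive equations. Such equations are known to have a unique solution under contraction conditions. We find the exact threshold at which uniqueness fails. Consider an additive or single-index autoregression on $\mathbb Z^N$ with symmetric finite-range weights $w$, a bounded real-analytic link $g$, and i.i.d. errors with full support, and put $\rho=\sup_{t,\lambda}g'(t)\hat w(\lambda)$. There is exactly one solution if $\rho<1$, and almost surely a continuum of solutions if $\rho>1$, whatever the scale of the errors. For nearest-neighbor sums, almost sure uniqueness holds if and only if $2N\sup|g'|\le 1$. In particular, the sine autoregression used to benchmark spatial mean and modal regression has a continuum of solutions. If $\rho>1$ and the link also has a limit at infinity, or meets one of two other explicit conditions, there are uncountably many ergodic stationary laws, some of which are not mixing. The main tool is a topological lemma showing that uniqueness survives when the influence of one site is damped.

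*Key words and phrases:* Additive model, Contraction, Simultaneous autoregression, Spatial mixing, Topological degree.

## 1. Introduction

Asymptotic theory for spatial regression usually starts from a strictly stationary, strongly mixing random field. A standard nonlinear example is
$$X_{i,j}=\sin(X_{i-1,j}+X_{i,j-1}+X_{i+1,j}+X_{i,j+1})+e_{i,j},\tag{1.1}$$
with independent standard normal errors. Hallin et al. (2004) use it to illustrate local linear mean regression. Wang and Yao (in press) use it to generate the covariate for spatial modal regression, seeking stationarity by sweeping the lattice 20 times and discarding a margin of 75 sites. They also recommend additive structure for regressions on neighboring values, as do Lu et al. (2007). These uses raise a prior question: does an equation such as (1.1), or its additive counterpart, determine a field at all?

For linear equations the question is well understood (Whittle, 1954; Drapatz, 2013). For nonlinear ones, the available results give sufficient conditions of contraction type; see Horst and Scheinkman (2006), Doukhan and Truquet (2007), Jenish and Prucha (2012), and Xu and Lee (2015). Equation (1.1) misses these conditions by a factor of four. One might hope that the noise repairs this, because a time series only needs to contract on average (Diaconis and Freedman, 1999).

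For finitely many equations, uniqueness is classically tied to the principal minors of the Jacobian (Gale and Nikaidô, 1965; Sandberg and Willson, 1969; Gourieroux et al., 1980). In network games it is tied to extreme eigenvalues (Bramoullé et al., 2014; Parise and Ozdaglar, 2019). These results do not settle almost sure uniqueness on a lattice. A prescribed infinite configuration of errors has probability zero. A finite patch can be prescribed approximately with positive probability, but it interacts with an uncontrolled exterior, which might destroy all but one of its solutions.

We show that the exterior cannot restore uniqueness. For an additive autoregression with bounded analytic components and fully supported i.i.d. errors, one negative principal minor of the Jacobian forces a continuum of solutions almost surely. For symmetric weights this gives a sharp threshold that does not involve the error distribution, and (1.1) lies above it. To our knowledge, no such converse to the contraction theory was available. Under further conditions on the link, we also show that the stationary solutions of one fixed equation reproduce, up to a constant factor, the long-range covariances of every stationary binary field. Those further conditions do not cover (1.1) itself.

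Section 2 states the results, Section 3 applies them to examples, and Section 4 concludes. All proofs are in the Supplementary Material at the end of the paper.

## 2. Nonlinear Simultaneous Autoregression

We first describe the models, then count their solutions, and finally study their stationary laws.

### 2.1 Model Framework

Sites are denoted by $i,j,k,x\in\mathbb Z^N$, and $|i|$ is the maximum norm. For a finite set $\mathcal N\subset\mathbb Z^N\setminus\{0\}$, the *additive autoregression* is
$$Y_i=\sum_{k\in\mathcal N}g_k(Y_{i+k})+\eta_i,\qquad i\in\mathbb Z^N.\tag{2.1}$$
Given weights $w_k$, not all zero, write $(WX)_i=\sum_{k\in\mathcal N}w_kX_{i+k}$. The *single-index autoregression* is
$$X_i=g\big((WX)_i\big)+e_i,\qquad i\in\mathbb Z^N.\tag{2.2}$$
The maps $Y=WX$ and $X=g(Y)+e$ give a bijection between the solutions of (2.2) and those of (2.1) with $g_k=w_kg$ and $\eta=We$. It therefore suffices to study (2.1). We impose the following conditions.

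**C1** The errors $e_i$ are i.i.d. with support $\mathbb R$, and $\eta_i=\sum_kc_ke_{i+k}$ for finitely many constants $c_k$, not all zero.

**C2** Each $g_k$ is bounded and continuously differentiable. We put $M=\sum_k\sup|g_k|$.

**C3** Every linear combination of the $g_k$ that is affine on some interval is constant on $\mathbb R$.

Condition C1 covers $\eta=e$ and $\eta=We$, and requires neither moments nor a density. Condition C3 holds for all bounded real-analytic functions.

**Definition 2.1.** A *solution* for a given $\eta$ is any configuration in $\Omega=\mathbb R^{\mathbb Z^N}$ that satisfies (2.1). A *stationary solution* is a random field $Y$, possibly defined on an enlarged probability space, such that $(Y,e)$ is strictly stationary and (2.1) holds almost surely (a.s.).

Every solution satisfies $|Y_i-\eta_i|\le M$, so multiple solutions cannot arise from growth at infinity.

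**Definition 2.2.** Model (2.1) has a *fold* if there are a finite set $B$ and $y\in\mathbb R^B$ with
$$\det\big(\delta_{ij}-g'_{j-i}(y_j)\big)_{i,j\in B}<0,$$
where $g_k=0$ for $k\notin\mathcal N$.

### 2.2 Number of Solutions

A fold is a property of finitely many equations cut off from the lattice. Our main result shows that it affects the whole random system.

**Theorem 2.1.** *Under C1–C3, if (2.1) has a fold, then a.s. it has a continuum of solutions. Moreover, let $\Delta_i$ be the diameter of the set of values that the solutions take at site $i$. For some $\delta>0$, the sites with $\Delta_i\ge\delta$ a.s. have positive density.*

For symmetric weights, folds can be located exactly. Suppose that $g_k=w_kg$ and $w_k=w_{-k}$, and define
$$\hat w(\lambda)=\sum_kw_k\cos(k\cdot\lambda),\qquad \rho=\sup_{t\in\mathbb R,\ \lambda\in\mathbb R^N}g'(t)\,\hat w(\lambda).$$

**Theorem 2.2.** *Under C1–C3, with symmetric weights, the following hold for both (2.1) and (2.2).*

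*i. If $\rho<1$, every error configuration has exactly one solution. Changing the errors farther than $L$ from a site changes the solution at that site by at most $Ce^{-cL}$, for constants $C,c>0$.*

*ii. If $\rho>1$, the model has a fold, and a.s. there is a continuum of solutions.*

*iii. If $W$ is the sum over the $2N$ nearest neighbors, the solution is a.s. unique if and only if $2N\sup|g'|\le1$.*

Part i adapts the loop transformation of control theory (Zames, 1966). The new content is the converse.

**Remark 2.1.** The threshold does not depend on how rarely the steep part of $g$ is visited. In contrast, the time series $Y_i=g(Y_{i-1})+e_i$ has no fold, and its solution is a.s. unique as soon as $\mathbb E\log\max_{|u|\le M}|g'(e_0+u)|<0$.

To explain the proof, give $\Omega$ the product topology and allow the functions to vary with the site. A *system* is a map
$$\Phi(y)_i=y_i-\sum_jg_{ij}(y_j),\tag{2.3}$$
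where the $g_{ij}$ are bounded and continuously differentiable, and vanish unless $j-i\in\mathcal N$. Model (2.1) is the equation $\Phi(y)=\eta$ with $g_{ij}=g_{j-i}$.

Call $y$ *determined* if it is the only solution for the noise $\Phi(y)$. To *damp* site $x$ is to replace every $g_{ix}$ by $\kappa\,g_{ix}*\phi$, where $0<\kappa<1$ and $\phi$ is the standard normal density.

**Lemma 2.1.** *If the determined configurations of a system are dense in $\Omega$, they remain dense after one site is damped.*

Repeated damping can nearly disconnect a fold from the exterior. This leads to a dichotomy, stated with the Leray–Schauder degree recalled in Section S1. A *box* is a set that restricts finitely many coordinates to bounded open intervals.

**Lemma 2.2.** *Under C2 and C3, if (2.1) has a fold, at least one of the following holds.*

*(A) There are a site $x$ and a nonempty open set of $\eta$ for which the values of the solutions at $x$ contain an interval.*

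*(B) There is a switch, meaning a box $V$ and a noise $\eta^*\notin\Phi(\partial V)$ with $\deg(\Phi,V,\eta^*)<0$.*

### 2.3 Stationary Laws and Mixing

Switches at different locations can be set independently. The next theorem uses them to construct stationary solutions with prescribed dependence.

**Theorem 2.3.** *Assume C1–C3, that (2.1) has a fold, and that one of the following holds:*

*(a) all the $g_k$ converge at $+\infty$, or all converge at $-\infty$;*

*(b) $\sum_k\max_{|t-a|\le M}|g_k'(t)|<1$ for some $a\in\mathbb R$;*

*(c) $\mathcal N$ consists of the nearest neighbors and $g_k=\theta\sin$ with $2N|\theta|<\pi$.*

*Then there are $p>0$ and a function $\xi$ of finitely many coordinates, with values in $\{-1,0,1\}$, having the following property. For every stationary $\{-1,1\}$-valued field $\omega$, there is a stationary solution $Y$ such that $\xi_i=\xi(Y_{i+\cdot})$ satisfies*
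$$\mathbb E\xi_0=p\,\mathbb E\omega_0,\qquad \operatorname{Cov}(\xi_0,\xi_k)=p^2\operatorname{Cov}(\omega_0,\omega_k)\quad\text{for all large }|k|.\tag{2.4}$$
*If $\omega$ is ergodic, $(Y,e)$ can be chosen ergodic.*

**Corollary 2.1.** *Under the conditions of Theorem 2.3, the same equation with the same error distribution has*

*i. a continuum of mutually singular ergodic stationary laws;*

*ii. an ergodic solution whose strong mixing coefficient between two translates of a fixed finite set does not tend to zero with their distance;*

*iii. for each $0<\beta<N$, an ergodic solution for which the average of $\xi_i$ over a cube of side $n$ has variance of order $n^{-\beta}$.*

These conclusions also hold for (2.2), because $Y=WX$ is a local function of $X$. For such models, the mixing assumptions of spatial mean and modal regression cannot be deduced from the equation and the error distribution. They also depend on the rule that selects a solution.

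## 3. Examples

### 3.1 The Sine Design

Multiply the sine in (1.1) by an amplitude $\theta$, and allow any i.i.d. errors with full support. Theorems 2.2 and 2.3 give the following classification.

| Amplitude | Number of solutions (a.s.) | Stationary laws |
|---|---|---|
| $\lvert\theta\rvert\le1/4$ | one | one |
| $1/4<\lvert\theta\rvert<\pi/4$ | a continuum | uncountably many, some not mixing |
| $\lvert\theta\rvert\ge\pi/4$ | a continuum | at least one; uniqueness not decided here |

For $\theta=1$, three consecutive sites with $y=0$ give a fold with determinant $-1$. Hence there are $\delta,p_0>0$ such that, with probability at least $p_0$, the equations on every square centered at the origin have two solutions, for suitable boundary values, that differ by at least $\delta$ at the center. Discarding a wider margin does not remove this ambiguity.

A fixed number of sweeps still produces a well-defined random array, so published Monte Carlo results remain valid for that array. Equation (1.1), however, does not determine the field from its errors.

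### 3.2 Saturating Links

Let $g=\theta\tanh$, and let $W$ sum over the eight surrounding sites in $\mathbb Z^2$. Then $\hat w=(1+2\cos\lambda_1)(1+2\cos\lambda_2)-1$ ranges over $[-4,8]$.

The solution is unique for $-1/4<\theta<1/8$, which is wider than the range $|\theta|<1/8$ given by contraction in the supremum norm. If $\theta<-1/4$ or $\theta>1/8$, all conclusions of Corollary 2.1 hold. Logistic and probit links are handled in the same way.

## 4. Concluding Remarks

For symmetric spatial autoregressions with bounded analytic links and fully supported i.i.d. errors, the number of solutions jumps from one to a continuum at $\rho=1$, regardless of the error distribution. Under the additional conditions of Theorem 2.3, the equation also fails to determine the stationary law or its rate of mixing.

Three questions remain open here. We do not know whether (1.1) has more than one stationary law, or whether it has a strongly mixing one. We have also settled the case $\rho=1$ only for nearest-neighbor sums.

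## Supplementary Material

### S1. Degree and a One-Site Decomposition

The space $\Omega$ is locally convex and completely metrizable. For any system, $I-\Phi$ is continuous with relatively compact range. Hence $\Phi$ maps closed sets to closed sets and has compact fibers.

For a map $I-T$, with $T$ continuous on $\overline V$ and of relatively compact range, the integer $\deg(I-T,V,\eta)$ is defined whenever $V$ is open and no solution of $y-T(y)=\eta$ lies on $\partial V$. It has the following properties (Nagumo, 1951; Granas and Dugundji, 2003).

- **D1** A nonzero degree implies a solution in $V$.
- **D2** The degree is additive over finitely many disjoint open subsets of $V$ that together contain all the solutions in $V$.
- **D3** The degree is constant along a continuous homotopy of $T$ with relatively compact range and no solution on $\partial V$. In particular, it is locally constant in $\eta$.
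- **D4** If $T+\eta$ takes values in a finite-dimensional subspace, the degree equals the Brouwer degree of the equation restricted to that subspace.

Thus $\deg(\Phi,\Omega,\eta)=1$, and $\Phi$ is onto.

Fix a site $x$. Write $y=(t,z)$, where $t=y_x$ and $z$ collects the other coordinates, and let $\mathbf 1_i$ be the unit vector at $i$. Since (2.3) is additive,
$$\Phi(t,z)=\gamma(t)+P(z),\qquad \gamma(t)=t\mathbf 1_x-\sum_ig_{ix}(t)\mathbf 1_i,\tag{S.1}$$
where $P(z)=\Phi(0,z)-\gamma(0)$. The map $P$ is closed. Denote its closed range by $\Gamma_x$, or by $\Gamma$ when $x$ is fixed. A solution with $y_x=t$ exists exactly when $\eta-\gamma(t)\in\Gamma$.

Let $H$ be the finite-dimensional span of $\gamma'(\mathbb R)$, and let $\mathcal C\subset H$ be the closed convex cone generated by $\gamma'(\mathbb R)$. This cone contains every chord $\gamma(b)-\gamma(a)$ with $a<b$. Since the $g_{ix}$ are bounded, it also contains $\mathbf 1_x=\lim_{b\to\infty}\{\gamma(b)-\gamma(0)\}/b$.

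We consider three properties that a system may have. The first is

**R1** Every $\Gamma_x$ is nowhere dense.

If R1 fails, some $\Gamma_x$ contains a nonempty open set $U$. For each $\eta\in U+\gamma(0)$ we then have $\eta-\gamma(t)\in\Gamma_x$ for all $t$ near zero. Thus failure of R1 implies alternative (A).

Under R1, let $\mathcal G$ be the set of $\eta$ for which no solution has a rational coordinate. Its complement is a countable union of translates of the sets $\Gamma_x$, so $\mathcal G$ is dense by Baire's theorem. For $\eta\in\mathcal G$, every *rational box*, meaning a box with rational endpoints, has a degree. These degrees are additive under rational subdivision.

Call $y$ *essential* if each of its neighborhoods contains a rational box with nonzero degree at some $\eta\in\mathcal G$. The other two properties are

**R2** Every rational box has nonnegative degree at every $\eta\in\mathcal G$.

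**R3** Every configuration is essential.

### S2. Two Auxiliary Lemmas

**Lemma S1.** *For model (2.1) under C2 and C3, R1 implies R3.*

*Proof.* The essential set is closed. It is also nonempty: fix $\eta\in\mathcal G$, start from the total degree one, and subdivide repeatedly to obtain rational boxes of nonzero degree that shrink to a point. Configurations differing from a given one at finitely many sites are dense. It therefore suffices to show that changing one coordinate of an essential configuration leaves it essential.

Let $(t_0,z)$ be essential, and fix a neighborhood of $z$ and an open interval $J$. There are $\eta\in\mathcal G$ and a rational box $(a,b)\times O$ of nonzero degree at $\eta$, with $O$ inside that neighborhood. We must rule out the possibility that
$$\deg(\Phi,J'\times O,\eta')=0\quad\text{for all rational intervals }J'\subset J\text{ and all }\eta'\in\mathcal G.\tag{S.2}$$

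Bisect $(a,b)$ repeatedly, keeping a nonzero degree, and let $t^*$ be the limit of the intervals. Every point of $\partial O$ has a rational coordinate, so $\eta-\gamma(t^*)$ lies outside the closed set $P(\partial O)$. Choose a convex open neighborhood $U$ of this point that misses $P(\partial O)$. Replacing $(a,b)$ by one of the smaller intervals, we may assume that $\eta-\gamma([a,b])\subset U$.

For $p,q\in U\setminus\Gamma$ and a path $c:[u,v]\to U$ from $p$ to $q$, define the crossing number
$$n(p,q)=\deg\big((t,z')\mapsto P(z')-c(t),\ (u,v)\times O,\ 0\big).$$
This does not depend on the path. Indeed, two paths can be extended by constants to a common parameter interval, by D2, and then joined linearly within $U$, by D3. The same properties show that $n$ is locally constant, that $n(p,p)=0$, and that $n(p,q)+n(q,r)=n(p,r)$.

For $p_0=\eta-\gamma(a)$ and $q_0=\eta-\gamma(b)$, equation (S.1) gives
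$$n(p_0,q_0)\ne0.\tag{S.3}$$

By C3, a linear functional that vanishes on $\gamma'(J)$ vanishes on $H$. Hence there are rational $t_1,\dots,t_m\in J$ such that the vectors $\gamma'(t_l)$ form a basis of $H$. For small rational $\epsilon>0$, put
$$h_l=\gamma(t_l+\epsilon)-\gamma(t_l)=\epsilon\{\gamma'(t_l)+o(1)\}.$$
Suppose that (S.2) holds. If the arc $p+\gamma(t_l)-\gamma([t_l,t_l+\epsilon])$ lies in $U$ and its endpoints avoid $\Gamma$, then
$$n(p,p-h_l)=\deg\big(\Phi,(t_l,t_l+\epsilon)\times O,\ p+\gamma(t_l)\big)=0,$$
by local constancy of the degree and density of $\mathcal G$.

Since $q_0-p_0\in H$, there is a finite chain with steps $\pm h_l$ that starts at $p_0$, ends within $O(\epsilon)$ of $q_0$, and stays within $O(\epsilon)$ of the segment joining them. Distances here are measured in $p_0+H$. For small $\epsilon$, all the associated arcs lie in $U$.

By R1, an arbitrarily small translation moves every vertex of the chain off $\Gamma$. Each step then has crossing number zero. Additivity and local constancy give $n(p_0,q_0)=0$, contradicting (S.3). ∎

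**Lemma S2.** *Suppose that a system satisfies R1–R3. Then every $\eta\in\mathcal G$ has exactly one solution. These solutions are dense in $\Omega$, and each is still determined after one site is damped.*

*Proof.* Fix a site $x$ and use (S.1).

*Step 1: the two sides of $\Gamma$.* For $p\notin\Gamma$ and $a\in\mathbb R$, put
$$\sigma(p)=\deg\big(\Phi,\{y_x<a\},\ p+\gamma(a)\big).$$
After the substitution $t=a+\tau$, this is the degree at zero of $\gamma(a+\tau)-\gamma(a)+P(z)-p$ on $\{\tau<0\}$. There is no zero on $\{\tau=0\}$, so by D3 the value is independent of $a$ and locally constant in $p$.

By R2, the density of $\mathcal G$, and the fact that the total degree is one, $\sigma$ takes only the values 0 and 1. Thus $\Omega\setminus\Gamma$ is the disjoint union of the open sets $E_0=\{\sigma=0\}$ and $E_1=\{\sigma=1\}$. For $\eta\in\mathcal G$ and rational $a<b$,
$$\sigma(\eta-\gamma(b))-\sigma(\eta-\gamma(a))=\deg(\Phi,\{a<y_x<b\},\eta)\ge0.\tag{S.4}$$

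*Step 2: every point of $\Gamma$ touches both sides.* By R3, any neighborhood of a configuration $(t,z)$ contains a rational box $(a,b)\times O$ of nonzero degree at some $\eta\in\mathcal G$. The box contains a solution, so $\eta$ is close to $\Phi(t,z)$.

By R2 and additivity, the right side of (S.4) is then positive. Hence $\eta-\gamma(a)\in E_0$ and $\eta-\gamma(b)\in E_1$, and both points are close to $P(z)$. Therefore
$$\Gamma\subset\overline{E_0}\cap\overline{E_1}.\tag{S.5}$$

*Step 3: invariance under the cone.* Let $h=\gamma(b)-\gamma(a)$ with rational $a<b$. By (S.4), density of $\mathcal G$ and local constancy of $\sigma$, the set $E_1-h$ misses $E_0$. With (S.5), this gives $\overline{E_1}-h\subset\overline{E_1}$.

The vectors $h$ with this last property form a closed set that is stable under addition. For rational $a$ and $s\ge0$, that set contains
$$s\gamma'(a)=\lim_{n\to\infty}\lfloor sn\rfloor\{\gamma(a+1/n)-\gamma(a)\}.$$
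It therefore contains $\mathcal C$, so $(E_1-h)\cap E_0=\emptyset$ for every $h\in\mathcal C$. Since $E_0$ and $E_1$ are open, (S.5) yields
$$(E_1-\mathcal C)\cap\Gamma=\emptyset,\qquad (E_0+\mathcal C)\cap\Gamma=\emptyset.\tag{S.6}$$

*Step 4: uniqueness.* Let $(t,z)$ be a solution for $\eta\in\mathcal G$, and put $p=P(z)=\eta-\gamma(t)$. For rational $a<t<b$, (S.6) forces
$$\eta-\gamma(a)\in E_0,\qquad \eta-\gamma(b)\in E_1.\tag{S.7}$$
For example, if $\eta-\gamma(b)$ were in $E_0$, then $p\in\Gamma$ would lie in $E_0+\mathcal C$.

Condition (S.7) identifies $t$ from $\eta$. Since $x$ was arbitrary, the solution is unique. These solutions are dense by R3 and D1.

*Step 5: damping.* Let $h$ be in the interior of $\mathcal C$ relative to $H$. For rational $b>t$ close to $t$, the vector $h-\{\gamma(b)-\gamma(t)\}$ lies in $\mathcal C$. By (S.7), $p-h\in E_1-\mathcal C$. Similarly $p+h\in E_0+\mathcal C$. Thus
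$$p\pm h\notin\Gamma.\tag{S.8}$$

Damping site $x$ leaves $P$ unchanged and replaces $\gamma$ by a curve $\tilde\gamma$ whose chords are
$$\tilde\gamma(b)-\tilde\gamma(a)=(1-\kappa)(b-a)\mathbf 1_x+\kappa\int\{\gamma(b+u)-\gamma(a+u)\}\phi(u)\,du.$$
For any real $a<b$, this vector lies in $\mathcal C$. We claim that it lies in the relative interior. Otherwise a nonzero linear functional $\ell$ on $H$, nonnegative on $\mathcal C$, would vanish on it, and hence on every $\gamma(b+u)-\gamma(a+u)$. The function $u\mapsto\ell(\gamma(u)-\gamma(0))$ would be nondecreasing and periodic, hence constant. This would force $\ell=0$.

Now suppose that $\tilde\gamma(t')+P(z')=\tilde\gamma(t)+P(z)$. By (S.8), $t'=t$. Then $P(z')=P(z)$, so $(t,z')$ solves the original system for $\eta$. Step 4 gives $z'=z$. ∎

### S3. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let the set $D$ of determined configurations be dense. Since $\Phi$ is continuous and onto, $\Phi(D)$ is dense. This excludes (A), so R1 holds.

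At a point of $\Phi(D)$, every degree that is defined equals zero or one. Local constancy gives R2.

Every rational box contains some $y\in D$. It has degree one at $\Phi(y)$, and hence at nearby points of $\mathcal G$. This gives R3, and Lemma S2 completes the proof. ∎

*Proof of Lemma 2.2.* Suppose that (A) and (B) both fail. Then R1 and R2 hold, and Lemma S1 gives R3. By Lemma S2, the determined configurations are dense.

Let $(B,y^*)$ be a fold, and define $\Phi_B:\mathbb R^B\to\mathbb R^B$ by
$$\Phi_B(y)_i=y_i-\sum_{j\in B}g_{j-i}(y_j).$$
For a small rational box $V$ around $y^*$, the Brouwer degree of $\Phi_B$ on $V$ at $\zeta=\Phi_B(y^*)$ is $-1$. Let $2\delta>0$ be the distance from $\zeta$ to $\Phi_B(\partial V)$.

Damp, one at a time, the finitely many sites outside $B$ that enter the equations on $B$. Choose $\kappa$ so small that their total contribution to those equations has norm less than $\delta$. By Lemma 2.1 and its proof, the resulting system $\tilde\Phi$ satisfies R1 and R2.

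Take $\eta$ in the set $\mathcal G$ of $\tilde\Phi$ with $|\eta_B-\zeta|<\delta$. Shrink the outside contributions to the equations on $B$ linearly to zero, and deform every other equation linearly to $y_i=0$. Along this homotopy no solution has $y_B\in\partial V$. By D3 and D4,
$$\deg(\tilde\Phi,\{y_B\in V\},\eta)=-1,$$
which contradicts R2. ∎

### S4. Proofs of Theorems 2.1 and 2.3 and Corollary 2.1

Under C1, $\eta$ is stationary and finitely dependent. It also has full support in $\Omega$. Indeed, for finite $F$ the linear map $e\mapsto\eta_F$ is onto, because the convolution of two nonzero finitely supported sequences is nonzero.

The next lemma combines switches. The idea of combining robust local states is familiar from weakly coupled bistable networks (MacKay and Sepulchre, 1995); the coupling here need not be weak.

**Lemma S3.** *Assume C1 and C2, and let $V$ be a switch. Put $V_1=V$ and $V_{-1}=\Omega\setminus\overline V$. There is a translation-invariant rule, using finitely many coordinates of $\eta$, that marks each site with probability $p>0$ and has two properties. At a marked site $x$, no solution has $y_{x+\cdot}\in\partial V$. For any signs $\omega_x$, some solution has $y_{x+\cdot}\in V_{\omega_x}$ at every marked $x$.*

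*Proof.* The degrees of $V_1$ and $V_{-1}$ at $\eta^*$ sum to one, so both are nonzero.

Since $\Phi(\partial V)$ is closed, some box $\mathcal O$ around $\eta^*$ misses it. We may assume that $V$ involves only coordinates in $B=\{|i|\le L\}$, and that $\mathcal O$ restricts exactly those coordinates, each to a subinterval of $(-K,K)$. A configuration satisfying the equations on $B$ with noise in $\mathcal O$ then avoids $\partial V$, whatever its values outside $B$.

Choose $i_0$ with $|i_0|=L+1$. Mark the origin if $\eta\in\mathcal O$, $\eta_{i_0}>K$, and $|\eta_i|<K$ for every other $i$ with $|i|\le3L+1$. Mark other sites by translation. Marking has positive probability by full support. Distinct marked sites are more than $2L$ apart, so their blocks $x+B$ are disjoint.

Consider finitely many marked sites. In the equations of each of their blocks, multiply the arguments from outside that block by $\tau$. Multiply the right sides of all remaining equations (2.1) by $\tau$. As $\tau$ decreases from 1 to 0, no solution meets the boundary of $\bigcap_x\{y_{x+\cdot}\in V_{\omega_x}\}$.

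At $\tau=0$ the blocks decouple, so the degree of this intersection is a product of Brouwer degrees. The same homotopy for a single block identifies each factor with $\deg(\Phi,V_{\omega_x},\eta^*)$. The product is nonzero, so a solution with the required signs exists.

The solution set is compact, and each sign constraint is closed within it. Hence all the constraints can be met together. ∎

*Proof of Theorem 2.1.* Apply Lemma 2.2. In case (A), some translate of $\eta$ a.s. lies in the stated open set, which gives a continuum of solutions. In case (B), infinitely many sites are a.s. marked, and Lemma S3 gives a different solution for each choice of signs.

The field $\Delta_i$ is a measurable, translation-equivariant function of $\eta$, and it is a.s. not identically zero. Hence $\Pr(\Delta_0\ge\delta)>0$ for some $\delta>0$. The ergodic theorem gives the positive density. ∎

*Proof of Theorem 2.3.* We first show that a switch exists.

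In case (a), take $B,V,\zeta,\delta$ from the proof of Lemma 2.2. At the outside sites entering the equations on $B$, choose $\eta_j^*$ far out in the direction of convergence. Since $|y_j-\eta_j^*|\le M$, their contribution to those equations is then within $\delta$ of a constant vector $v$. Put $\eta_B^*=\zeta-v$. Deform that contribution to $v$, and afterwards deform the outside equations to $y_i=0$. This shows that the degree of $\{y_B\in V\}$ is $-1$.

In cases (b) and (c), it suffices by Lemma 2.2 to exclude (A). We find a bounded configuration $y^*$ such that:

1. $D\Phi(y^*)$ is invertible on $\ell^2(\mathbb Z^N)$;
2. if $f=\Phi(y^*+d)-\Phi(y^*)$ lies in $\ell^2$, then so does $d$.

In case (b), take $y^*$ constant, equal to a root of $t=a+\sum_kg_k(t)$. The first property follows from a Neumann series. For the second, $d$ is bounded. For any $\epsilon>0$, all but finitely many coordinates of $y^*+d$ lie within $M+\epsilon$ of $a$. Hence
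$$|d_i|\le\sum_kL_k|d_{i+k}|+f_i'$$
for some $f'\in\ell^2$ and constants $L_k\ge0$ with $\sum_kL_k<1$. Iteration gives $d\in\ell^2$.

In case (c), let $s_i=(-1)^{i_1+\dots+i_N}$ and $y_i^*=\pi(1-s_i)/2$. Then $D\Phi(y^*)$ is the identity plus a bounded skew-symmetric operator, so it is invertible. Put $v_i=\sin d_i$, and write $j\sim i$ for nearest neighbors. The equation becomes
$$d_i=\theta\sum_{j\sim i}s_jv_j+f_i.$$
For all but finitely many $i$ we have $|d_i|\le\pi$, and hence $d_iv_i\ge v_i^2$. Multiply by $\psi_iv_i$, where $\psi_i=e^{-\beta|i|}$, and sum over $i$. An edge $\{i,j\}$ contributes $\theta s_j(\psi_i-\psi_j)v_iv_j$. For small $\beta>0$ it follows that
$$(1-C\beta)\sum_i\psi_iv_i^2\le C'+\|f\|_2\Big(\sum_i\psi_iv_i^2\Big)^{1/2},$$
with $C$ and $C'$ independent of $\beta$. Letting $\beta\downarrow0$ gives $v\in\ell^2$, and so $d\in\ell^2$.

In both cases, $F(d)=\Phi(y^*+d)-\Phi(y^*)$ is a $C^1$ map on $\ell^2$. The operator $DF(d)-DF(0)$ has finite range of interaction and entries tending to zero, so it is compact. Thus $F$ is Fredholm of index zero.

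The regular values of a $C^1$ Fredholm map of index zero on a separable Banach space are dense (Smale, 1965). Each regular value has a discrete, hence countable, preimage. By the second property, the noises with countably many solutions are dense in $\Omega$. This excludes (A), so a switch exists.

We now construct the stationary solution. Take $\omega$ independent of $e$, and let $m_x$ indicate that $x$ is marked. By Lemma S3, the solutions obeying the signs $\omega_x$ at all marked sites form a nonempty compact set. Select one measurably, for example the lexicographic minimum for a fixed enumeration of the sites.

Average the law of $(e,\omega,m,Y)$ over translations in growing cubes. The averages are tight because $|Y_i-\eta_i|\le M$. Any weak limit is stationary and has the original law of $(e,\omega,m)$. It also satisfies (2.1) and the constraints $Y_{x+\cdot}\in\overline{V_{\omega_x}}$ when $m_x=1$, since these conditions are closed. Without the sign constraints, the same argument gives a stationary solution under C1 and C2 alone.

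The mark $m_0$ is a local function of $\eta=\Phi(Y)$. Define $\xi(Y)=m_0$ on $V$ and $\xi(Y)=-m_0$ off $V$. Then $\xi_x=m_x\omega_x$ a.s. The marks are finitely dependent and independent of $\omega$, which proves (2.4).

If $\omega$ is ergodic, so is $(e,\omega)$, because $e$ is i.i.d. and independent of it. Almost every ergodic component of the limit therefore has the same law of $(e,\omega)$ and satisfies the same constraints. Choose one such component. ∎

*Proof of Corollary 2.1.* For part i, take $\omega$ i.i.d. with mean varying over $[-1,1]$. The values of $\mathbb E\xi_0$ differ, and distinct ergodic laws are mutually singular.

For part ii, take $\omega_i=\pm(-1)^{i_1+\dots+i_N}$ with one fair sign for the whole lattice. This field is stationary and ergodic, and $|\operatorname{Cov}(\xi_0,\xi_k)|=p^2$ for large $|k|$. The corresponding strong mixing coefficient is at least $p^2/4$.

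For part iii, let $\omega$ be the sign of a centered Gaussian field with covariance $(1+\|k\|_2^2)^{-\beta/2}$. It is ergodic, and its covariance is positive and of order $|k|^{-\beta}$. Summing (2.4) over a cube gives the result. ∎

### S5. Proof of Theorem 2.2

*Part i.* The function $\hat w$ takes both signs, so $a=\inf g'$ and $b=\sup g'$ are finite. Put $c=(a+b)/2$ and $r=(b-a)/2$. Then
$$1-c\hat w-r|\hat w|\ge1-\rho>0.$$
Hence $T=(I-cW)^{-1}W$ is a convolution with exponentially decaying kernel $(T_k)$, and $r\|T\|_{\ell^2\to\ell^2}<1$.

In the norm $\|d\|_\beta^2=\sum_ie^{-2\beta|i|}d_i^2$, the operator norm of $T$ is at most
$$\|T\|_{\ell^2\to\ell^2}+\sum_k|T_k|(e^{\beta|k|}-1).$$
Fix $\beta>0$ so small that $r$ times this bound is less than one.

Let $\eta+u$ and $\eta'+u'$ be solutions for $\eta$ and $\eta'$. The bounded sequence $d=u-u'$ satisfies $d=W(Dd+f)$. Here $D$ is diagonal with entries in $[a,b]$, and $f=g(\eta+u')-g(\eta'+u')$ is bounded and vanishes wherever the noises agree. Therefore
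$$d=T\{(D-cI)d+f\},\qquad |d_0|\le\|d\|_\beta\le C\|f\|_\beta.$$
This gives uniqueness and the exponential bound. Existence was shown in Section S1.

*Part ii.* Choose $t$ and $\lambda$ with $g'(t)\hat w(\lambda)>1$. Let $W_Q$ be the restriction of $W$ to a large cube $Q$. Testing against the plane wave of frequency $\lambda$ shows that the symmetric matrix $I-g'(t)W_Q$ is not positive semidefinite. It therefore has a negative principal minor. This is a fold with $y\equiv t$, and Theorem 2.1 applies.

*Part iii.* Here $\rho=2N\sup|g'|$, so only $\rho=1$ remains. For two solutions $y,y'$ with the same noise, put
$$d_i=|y_i-y_i'|,\qquad h_i=2N|g(y_i)-g(y_i')|.$$
Then $h_i\le d_i\le2M$, and $d_i$ is at most the average of $h_j$ over the neighbors of $i$.

Call $j$ *good* if $|\eta_j|\le1$, and fix $\epsilon>0$. By C3, $g$ is not affine on any interval. Compactness then gives $c\in(0,1)$ such that
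$$2N|g(u)-g(u')|\le(1-c)|u-u'|$$
whenever $|u|,|u'|\le M+1$ and $|u-u'|\ge\epsilon$. At a good site, it follows that $(h_j-\epsilon)_+\le(1-c)(d_j-\epsilon)_+$.

Let $S$ be an independent simple random walk from the origin, and let $G_n$ count its visits to good sites at times $1,\dots,n$. Jensen's inequality and iteration give
$$(d_0-\epsilon)_+\le2M\,\mathbb E_S(1-c)^{G_n}.$$
The walk visits infinitely many distinct sites, while $\eta$ is finitely dependent with full support. Thus $G_n\to\infty$ a.s.

By Fubini's theorem and bounded convergence, the right side tends to zero for almost every $\eta$. It does not depend on the chosen pair of solutions. Taking all rational $\epsilon>0$ and all starting sites proves uniqueness. ∎

## References

Bramoullé, Y., Kranton, R., and D'Amours, M. (2014). Strategic Interaction and Networks. *American Economic Review*, 104, 898-930.

Diaconis, P. and Freedman, D. (1999). Iterated Random Functions. *SIAM Review*, 41, 45-76.

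Doukhan, P. and Truquet, L. (2007). A Fixed Point Approach to Model Random Fields. *ALEA*, 3, 111-132.

Drapatz, M. (2013). Strictly Stationary Solutions of Spatial ARMA Equations. arXiv:1310.4676.

Gale, D. and Nikaidô, H. (1965). The Jacobian Matrix and Global Univalence of Mappings. *Mathematische Annalen*, 159, 81-93.

Gourieroux, C., Laffont, J.-J., and Monfort, A. (1980). Coherency Conditions in Simultaneous Linear Equation Models with Endogenous Switching Regimes. *Econometrica*, 48, 675-695.

Granas, A. and Dugundji, J. (2003). *Fixed Point Theory*. Springer, New York.

Hallin, M., Lu, Z., and Tran, L. T. (2004). Local Linear Spatial Regression. *The Annals of Statistics*, 32, 2469-2500.

Horst, U. and Scheinkman, J. A. (2006). Equilibria in Systems of Social Interactions. *Journal of Economic Theory*, 130, 44-77.

Jenish, N. and Prucha, I. R. (2012). On Spatial Processes and Asymptotic Inference under Near-Epoch Dependence. *Journal of Econometrics*, 170, 178-190.

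Lu, Z., Lundervold, A., Tjøstheim, D., and Yao, Q. (2007). Exploring Spatial Nonlinearity using Additive Approximation. *Bernoulli*, 13, 447-472.

MacKay, R. S. and Sepulchre, J.-A. (1995). Multistability in Networks of Weakly Coupled Bistable Units. *Physica D*, 82, 243-254.

Nagumo, M. (1951). Degree of Mapping in Convex Linear Topological Spaces. *American Journal of Mathematics*, 73, 497-511.

Parise, F. and Ozdaglar, A. (2019). A Variational Inequality Framework for Network Games: Existence, Uniqueness, Convergence and Sensitivity Analysis. *Games and Economic Behavior*, 114, 47-82.

Sandberg, I. W. and Willson, A. N. (1969). Some Theorems on Properties of DC Equations of Nonlinear Networks. *Bell System Technical Journal*, 48, 1-34.

Smale, S. (1965). An Infinite Dimensional Version of Sard's Theorem. *American Journal of Mathematics*, 87, 861-866.

Wang, T. and Yao, W. (in press). Nonparametric Spatial Modeling towards the Mode. *Statistica Sinica*. doi:10.5705/ss.202024.0339.

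Whittle, P. (1954). On Stationary Processes in the Plane. *Biometrika*, 41, 434-449.

Xu, X. and Lee, L.-F. (2015). A Spatial Autoregressive Model with a Nonlinear Transformation of the Dependent Variable. *Journal of Econometrics*, 186, 1-18.

Zames, G. (1966). On the Input-Output Stability of Time-Varying Nonlinear Feedback Systems, Part I. *IEEE Transactions on Automatic Control*, 11, 228-238.
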